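\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tc}{T_{\mathrm{cov}}}
\newcommand{\Thit}{T_{\mathrm{hit}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{Un-normalised likelihoods: optimal simulation cost, connection with cover times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of an un-normalised model contains a constant that must be estimated from artificial data-points, as in MC-MLE (Monte Carlo maximum likelihood estimation) and NCE (noise contrastive estimation). The theory of these methods fixes the sampling distribution and lets the number of artificial data-points go to infinity. We determine instead, up to constant factors, how many such points are needed to recover the whole log-likelihood function within $\eps$, by any method. The answer is $T/\eps^2$, where $T$ is the smallest cover time of a reversible random walk on a graph that links overlapping distributions of the model. The upper bound rests on a sequential form of NCE whose error is exactly logistic, whatever the model. The lower bound applies to all adaptive black-box algorithms, in each model where a draw locates its own parameter. For a model of size $N$ with $d$ parameters, $T$ is of order $N$ if $d=1$, $N\log^2N$ if $d=2$, and $N^{d/2}\log N$ if $d\ge3$. These upper bounds hold for every exponential family whose statistic is bounded by $N$, even across phase transitions. We also show that, for $d\ge3$, the worst-case cost of maximising a smooth, non-concave likelihood is of order $N^{d/2}/\eps^2$.
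\end{abstract}

\section{Introduction}

Let $\{\P_\theta:\theta\in\Theta\}$ be a family of distributions on a space $\X$, with densities
\[
f_\theta(x)=\frac{h_\theta(x)}{\Z(\theta)},\qquad \Z(\theta)=\int_\X h_\theta(x)\,\mu(\dd x).
\]
We suppose that the positive functions $h_\theta$ can be evaluated, but that $\Z(\theta)$ cannot. Markov random fields and exponential random graphs are standard examples. The log-likelihood of observations $y_1,\dots,y_n$, divided by $n$, is
\[
\ell_n(\theta)=\frac1n\sum_{i=1}^n\log h_\theta(y_i)-\Lambda(\theta),\qquad \Lambda=\log\Z .
\]
Likelihood ratios, profile likelihoods, posterior distributions and the MLE all become available, for every data set, once $\Lambda$ is known up to an additive constant.

MC-MLE \citep{GT,G94} estimates $\Lambda$ by importance sampling, from $m$ artificial data-points drawn from a reference distribution $\P_\psi$. NCE \citep{GH} uses logistic regression instead. \citet{RC} proved that the two methods are asymptotically equivalent when $m\to\infty$ with $n$ fixed, and that NCE has the smaller asymptotic variance when $m/n$ converges and the artificial data-points are IID. They also observed that both methods suffer from a poor choice of $\P_\psi$.

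Such limit theorems do not say how large $m$ has to be. In a random field with $N$ sites, two distributions typically stop overlapping when their parameters are much more than $N^{-1/2}$ apart, and importance sampling over a fixed range of parameters then needs exponentially many points \citep{CD}. The usual remedy is to simulate at many parameter values, and to pool the draws through a multi-sample logistic regression \citep{G94b,Kong,SC}. Another is to adapt the reference distribution along the way \citep{Mia}. The theory of these methods is again asymptotic.

Nearly sharp non-asymptotic results are known for exponential families with one parameter. Up to logarithmic factors, the number of draws needed is then the range of $\Lambda$ divided by $\eps^2$, both for one ratio of normalising constants \citep{SVV,Hub15,Kol} and for all ratios at once \citep{HK}. On a line, there is a single route between two parameter values. In higher dimension there are many, and their errors can be averaged. To our knowledge, the optimal cost was not known in that case, even for exponential families with two parameters.

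Our first aim is to identify this cost in terms of the geometry of the model. We show that it is $\Tc/\eps^2$, where $\Tc$ is, up to constants, the smallest cover time of a reversible random walk that moves between overlapping distributions. Our second aim is to work out the consequences for models of size $N$ with $d$ parameters. The orders of $\eps^2m$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\
\hline
whole likelihood & $N$ & $N\log^2N$ & $N^{d/2}\log N$\\
global maximiser (worst case) & $N$ & between $N\log N$ and $N\log^2N$ & $N^{d/2}$\\
\hline
\end{tabular}
\end{center}

The proofs reduce the problem, in both directions, to the recovery of a function on a graph from noisy measurements of its differences. In that linear problem, least-squares variances are effective resistances; see \citet{BH} for their dependence on dimension, and \citet{Xu} for the design of free-energy calculations on that basis. The link between the associated Gaussian field and cover times is due to \citet{DLP}. What we add is that both reductions can be made exactly, with no normal approximation.

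Section~\ref{sec:setup} fixes the notations. Section~\ref{sec:nce} presents the variant of NCE on which our algorithms are built. Section~\ref{sec:finite} gives the upper and lower bounds in terms of cover times. Section~\ref{sec:d} treats models with $d$ parameters, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Set-up and notations}\label{sec:setup}

We consider all the algorithms that access the model as follows.
\begin{description}
\item[(X1)] The algorithm may evaluate the functions $h_\theta$ freely. At each step, it may choose $\theta\in\Theta$, in view of the past and possibly at random, and receive a fresh draw from $\P_\theta$. It has no other access to $\mu$.
\end{description}
Its \emph{cost} is the expected number of draws. This covers MC-MLE and NCE with references in the model, their multi-sample and adaptive versions, and path sampling. Regarding $\mu$ as the unknown of a Monte Carlo problem is the point of view of \citet{Kong}.

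For a real function $g$, let $\osc g=\sup g-\inf g$. An algorithm that returns a function $\widehat\Lambda$ is \emph{$\eps$-accurate} on a set if, with probability at least $3/4$, $\osc(\widehat\Lambda-\Lambda)\le\eps$ on that set. In other words, all the differences $\ell_n(\theta)-\ell_n(\theta')$ are simultaneously correct within $\eps$. The \emph{overlap} of $\P_\theta$ and $\P_{\theta'}$ is $\int\min(f_\theta,f_{\theta'})\,\dd\mu$.

Let $G=(V,E)$ be a finite connected graph with $|V|\ge2$, graph distance $\rho$, and a root $v_0$. By \emph{weights} we mean a vector $w\in[0,\infty)^E$ whose support connects $V$. We set
\[
|w|=\sum_{e\in E}w_e,\qquad \En_w(a)=\sum_{e=\{u,v\}\in E}w_e\{a(u)-a(v)\}^2 .
\]
The Gaussian free field $\eta_w$ is the random function on $V$ with $\eta_w(v_0)=0$ and density proportional to $\exp(-\En_w/2)$. The variance of $\eta_w(u)-\eta_w(v)$ is the effective resistance $R_w(u,v)$, which satisfies
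\begin{equation}\label{eq:dirichlet}
1/R_w(u,v)=\min\big\{\En_w(\varphi):\ \varphi:V\to[0,1],\ \varphi(u)=1,\ \varphi(v)=0\big\}.
\end{equation}
See \citet[Chapter 2]{LP}. Our results involve two numbers, which depend only on $G$:
\[
\Tc(G)=\inf_w\,|w|\,(\E\osc\eta_w)^2,\qquad \Thit(G)=\inf_w\,|w|\max_{u,v}R_w(u,v).
\]
To interpret them, consider the random walk that leaves each vertex along an edge chosen proportionally to $w$. Its commute time between $u$ and $v$ is $2|w|R_w(u,v)$. By the main theorem of \citet{DLP}, the expected time it needs to visit all the vertices, from the worst starting point, is $|w|(\E\osc\eta_w)^2$ up to universal constants. Thus $\Tc$ and $\Thit$ are, up to constants, the best cover time and the best maximal hitting time of a reversible walk on $G$. Our proofs use only the definitions above.

The letter $C$ denotes positive constants that may change from line to line. They are universal unless stated otherwise.

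\section{A form of NCE with a known error distribution}\label{sec:nce}

Let $\P_0$ and $\P_1$ be two distributions of the model, and let $r=\log(\Z_1/\Z_0)$. Given equally many draws from each, NCE estimates $r$ by the threshold on $\log(h_1/h_0)$ at which a randomised logistic classifier makes, on average, as many errors of each kind. This is also the estimator of \citet{Ben}. It is biased, and a small bias matters here because it may add up along the long paths of $G$.

We propose instead to simulate until the two samples can no longer be separated. Start from $r_-=-\infty$ and $r_+=+\infty$, and repeat the following steps.
\begin{enumerate}
\item Draw a label $I$ uniformly in $\{0,1\}$, a point $X\sim\P_I$, and an independent standard logistic variable $\xi$. Set $U=\log\{h_1(X)/h_0(X)\}+\xi$.
\item If $I=0$: when $U\ge r_+$, stop and return $\widehat r=r_+$; otherwise replace $r_-$ by $\max(r_-,U)$.
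\item If $I=1$: when $U\le r_-$, stop and return $\widehat r=r_-$; otherwise replace $r_+$ by $\min(r_+,U)$.
\end{enumerate}

\begin{thm}\label{thm:pivot}
If the overlap of $\P_0$ and $\P_1$ is at least $\alpha>0$, this algorithm has cost at most $6/\alpha$, and $\widehat r-r$ has exactly the standard logistic distribution.
\end{thm}

In particular, $\widehat r$ is unbiased, with variance $\pi^2/3$. It requires no pilot estimate, no knowledge of $\alpha$, and no moment condition on $h_1/h_0$. For a fixed threshold, the argument behind Theorem~\ref{thm:pivot} is that of the two-coin algorithm of \citet{GLR}. Here all the thresholds are handled by a single run. Estimators with a parameter-free error distribution were obtained for other problems by \citet{Hub17}.

\section{Cost of the likelihood on a finite set}\label{sec:finite}

In this section, the vertex set $V$ of $G$ is a finite subset of $\Theta$. No smoothness or exponential structure is assumed.

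\subsection{Upper bound}

The upper bound requires a single assumption.
\begin{description}
\item[(H1)] For every edge $\{u,v\}$ of $G$, the overlap of $\P_u$ and $\P_v$ is at least $\alpha>0$.
\end{description}
Orient the edges arbitrarily, and choose integer weights $k$. For each edge $e=(u,v)$ with $k_e>0$, let $\bar r_e$ be the average of $k_e$ independent estimates of $\Lambda(v)-\Lambda(u)$, computed as in Section~\ref{sec:nce}. Define
\begin{equation}\label{eq:ls}
\widehat\Lambda=\operatorname*{arg\,min}_{g:\ g(v_0)=0}\ \sum_{e=(u,v)}k_e\{g(v)-g(u)-\bar r_e\}^2 .
\end{equation}

\begin{thm}\label{thm:upper}
For every $\eps\in(0,1]$, there are integer weights $k$, depending only on $G$ and $\eps$, such that under (H1) the estimator \eqref{eq:ls} satisfies $\E\osc(\widehat\Lambda-\Lambda)\le\eps$ on $V$, and has cost at most
\[
C\,\frac{\Tc(G)}{\alpha\,\eps^2}.
\]
\end{thm}

By Theorem~\ref{thm:pivot}, the error $\widehat\Lambda-\Lambda+\Lambda(v_0)$ is a known linear function of independent logistic variables. Its distribution does not depend on the model. Exact simultaneous confidence bands for the log-likelihood on $V$ are therefore available for any choice of $k$.

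\subsection{Lower bound}

The graph could be a poor description of the model, since distant vertices might also overlap. The next assumption excludes this. It says that a draw reveals roughly where it was simulated.
\begin{description}
\item[(H2)] There are measurable maps $\kappa:\X\to V$ and $\nu:\Theta\to V$ such that $\P_v\{\kappa(X)=v\}\ge3/4$ for all $v\in V$, and $\E_\theta[\rho(\kappa(X),\nu(\theta))^2]\le B$ for all $\theta\in\Theta$.
\end{description}
An algorithm written for a single measure $\mu$ could contain the answer. We therefore ask that it works in a small neighbourhood. We say that a property holds \emph{near $\mu$} if it holds whenever $\mu$ is replaced by a measure $\mu'$ with $|\log(\dd\mu'/\dd\mu)|\le12\eps$, the functions $h_\theta$ being unchanged.

\begin{thm}\label{thm:lower}
Assume (H2), let $0<\eps\le1/72$, and consider an algorithm that satisfies (X1) and has cost at most $m$ near $\mu$.
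\begin{enumerate}
\item[(a)] If it is $\eps$-accurate on $V$ near $\mu$, then $m\ge \Tc(G)/(CB\eps^2)$.
\item[(b)] Suppose that $\ell_n$ is constant when the dominating measure is $\mu$. If, near $\mu$, the algorithm returns with probability at least $3/4$ a point $\widehat\theta$ such that $\ell_n(\widehat\theta)\ge\sup\ell_n-\eps$, then $m\ge\Thit(G)/(CB\eps^2)$.
\end{enumerate}
\end{thm}

Assumption (H1) remains true near $\mu$, with $\alpha/2$ in place of $\alpha$. Hence, \emph{for each model that satisfies (H1) and (H2), the optimal cost is $\Tc(G)/\eps^2$}, up to factors that depend only on $\alpha$ and $B$. Choosing the reference distributions adaptively cannot improve this order.

Every graph of bounded degree arises in this way. Take $\X=V$, and let $\P_v$ put mass $4/5$ on $v$ and nearly all the rest uniformly on its neighbours. The following proposition covers the case of parametric models.

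\begin{prop}\label{prop:grid}
Every graph satisfies $\Thit\ge|V|/4$ and $\Tc\ge C^{-1}|V|\log|V|$. For the grid $\{1,\dots,L\}^d$ with $L\ge2$, up to constants that depend only on $d$,
\[
\Tc\asymp\begin{cases}L^2&d=1,\\ L^2\log^2L&d=2,\\ L^d\log L&d\ge3,\end{cases}
\qquad
\Thit\asymp\begin{cases}L^2&d=1,\\ L^2\log L&d=2,\\ L^d&d\ge3.\end{cases}
\]
\end{prop}

These orders are classical for the simple random walk. The proposition says that no reweighting of the edges improves them.

\section{Cost of the likelihood with $d$ parameters}\label{sec:d}

We now take $\Theta=[0,1]^d$. The number $N\ge2$ measures the size of the model, for instance the number of sites of a random field. In this section and the corresponding proofs, constants may depend on $d$ and $B$, and on nothing else.

\subsection{The whole likelihood function}

The upper bound holds under either of the next two assumptions.
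\begin{description}
\item[(H3)] For each $\psi\in\Theta$, there is a finite function $M_\psi$ with $\E_\psi[M_\psi^2]\le B$ such that, for all $x$ and all $\theta,\theta'$ within sup-norm distance $N^{-1/2}$ of $\psi$,
\[
|f_\theta(x)-f_{\theta'}(x)|\le\sqrt N\,\|\theta-\theta'\|\,M_\psi(x)f_\psi(x).
\]
\item[(H3-exp)] $h_\theta(x)=\exp\{\theta^TS(x)\}$, where $\|S(x)\|\le N$ for all $x$.
\end{description}
The lower bound requires that $N^{-1/2}$ is indeed the statistical scale of the model.
\begin{description}
\item[(H4)] There is a measurable map $\widetilde\theta:\X\to\Theta$ with $\E_\theta\|\widetilde\theta(X)-\theta\|^2\le B/N$ for all $\theta\in\Theta$.
\end{description}
Let $\Phi_1(N)=N$, $\Phi_2(N)=N\log^2N$, and $\Phi_d(N)=N^{d/2}\log N$ for $d\ge3$.

\begin{thm}\label{thm:surface}
Let $0<\eps\le1/72$.
\begin{enumerate}
\item[(a)] Under (H3), or under (H3-exp), there is an algorithm that is $\eps$-accurate on $\Theta$ and has cost at most $C\,\Phi_d(N)/\eps^2$.
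\item[(b)] Under (H4), and for $N\ge C$, any algorithm that is $\eps$-accurate on $\Theta$ and has cost at most $m$ near $\mu$ satisfies $m\ge\Phi_d(N)/(C\eps^2)$.
\end{enumerate}
\end{thm}

Both (H3) and (H3-exp) are preserved near $\mu$, the former with a larger $B$, so the two parts match.

Assumption (H3) is a local second moment condition on importance weights, similar to condition (I1) of \citet{RC}. It allows for curved and non-exponential models. Assumption (H4) holds in an exponential family whose Fisher information has eigenvalues of order $N$ on $\Theta$: let $\widetilde\theta(x)$ minimise $\|S(x)-\nabla\Lambda(\theta)\|$.

Assumption (H3-exp) involves no regularity. It holds, with $N$ proportional to the number of sites, for Ising and Potts models on graphs of bounded degree. This includes critical points and coexistence lines, where the Fisher information may be of order $N^2$. The algorithm does not need to know where these transitions are.

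Applying a one-parameter method along each line of a grid of mesh $N^{-1/2}$ would cost about $N^{(d+1)/2}/\eps^2$. For $d\ge2$, Theorem~\ref{thm:surface} saves a factor $\sqrt N$, up to logarithms. In particular, a two-parameter likelihood surface costs only $\log^2N$ times more than a one-parameter curve.

\subsection{Comparison with the cost of maximisation}

When $\ell_n$ is concave, it can be maximised without exploring the whole of $\Theta$; see for instance \citet{Dom}. Without concavity, the maximiser may be nearly as expensive as the whole function.

\begin{thm}\label{thm:mle}
Let $0<\eps\le1/72$ and $N\ge C$, and let $B$ be larger than some constant depending on $d$. Let $m^\star$ be the infimum of the worst-case costs of the algorithms that, for all models satisfying (H3) and all data, return with probability at least $3/4$ a point $\widehat\theta$ such that $\ell_n(\widehat\theta)\ge\sup\ell_n-\eps$. Then
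\[
\eps^2m^\star\asymp N\quad(d=1),\qquad \eps^2m^\star\asymp N^{d/2}\quad(d\ge3),
\]
and $C^{-1}N\log N\le\eps^2m^\star\le CN\log^2N$ for $d=2$.
\end{thm}

Thus, for $d\ne2$, the maximiser costs a hitting time, whereas the function costs a cover time. We have not closed the logarithmic gap for $d=2$. Unlike Theorem~\ref{thm:surface}(b), the lower bound is a worst-case statement: it is obtained from data whose likelihood is nearly flat.

\section{Conclusion}\label{sec:conc}

Our results have three practical consequences. (a) The budget needed to tabulate an un-normalised likelihood can be read from the way its distributions overlap. (b) For a regular model, spreading the simulations evenly over a grid of mesh $N^{-1/2}$ is optimal up to a constant, provided the estimates are unbiased and are combined over all the routes of the grid. (c) The Monte Carlo error on that grid can be given an exactly known distribution.

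We have counted draws only, and have not optimised the constants, which are large under (H3-exp). We have also assumed exact draws. If each draw comes from an MCMC run within total variation distance $\delta$ of its target, a coupling shows that the success probability of an algorithm stopped after $m$ draws decreases by at most $m\delta$. Two questions remain open: the optimal cost when single Markov transitions are counted, and whether maximisation costs $\Thit/\eps^2$ on every graph.

\appendix
\section{Proofs}

\subsection{Technical lemmas}

The first three lemmas are known results. For the first, see \citet[Chapter 3]{LT}.

\begin{lem}\label{lem:gauss}
Let $\eta$ be a centred Gaussian vector in $\R^p$, $p\ge2$, and let $q$ be a seminorm.
\begin{enumerate}
\item[(a)] (Anderson.) $\P\{q(\eta-b)\le t\}\le\P\{q(\eta)\le t\}$ for all $b$ and $t$. Moreover, $\E q(\eta)$ is non-decreasing in the covariance matrix of $\eta$, for the Loewner order.
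\item[(b)] If $\P\{q(\eta)\le t\}\ge1/2$, then $\E q(\eta)\le Ct$.
\item[(c)] (Sudakov, and the union bound.) If $s^2\le\E(\eta_i-\eta_j)^2\le t^2$ for all $i\ne j$, then $C^{-1}s\sqrt{\log p}\le\E\osc\eta\le Ct\sqrt{\log p}$.
\end{enumerate}
\end{lem}

\begin{lem}[\citealp{BSS}]\label{lem:bss}
For any weights $w$, there are weights $w'$, supported on at most $4|V|$ edges, such that $\En_w\le\En_{w'}\le9\En_w$.
\end{lem}

Summing over the indicator functions of the vertices shows that $|w'|\le9|w|$.

Part (a) of the next lemma follows from Example 19.7 and Corollary 19.35 of \citet{vdV}. Part (b) is Corollary 5.1 of \citet{CCK}, applied to a VC-subgraph class of index at most $d+3$.

\begin{lem}\label{lem:emp}
Let $P_k$ be the empirical measure of $k$ IID draws from $P$. Let $(\varphi_t)$ be a family of functions indexed continuously by a subset of $\R^d$, and set $\delta_k=\E\sup_t|P_k\varphi_t-P\varphi_t|$.
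\begin{enumerate}
\item[(a)] If $\|t\|_\infty\le1$ for all indices, $\varphi_0=1$, and $|\varphi_t-\varphi_{t'}|\le M\|t-t'\|$ with $PM^2\le B$, then $\delta_k\le C(d,B)/\sqrt k$.
\item[(b)] Suppose that $\varphi_t=\exp(t^TS+b_t)/D$, for fixed functions $S$ and $D>0$ and real numbers $b_t$. If $\varphi_t\le H$ and $P\varphi_t^2\le\sigma^2\le H^2$, then $\delta_k\le C(d)\{\sigma\sqrt{\lambda/k}+H\lambda/k\}$, where $\lambda=\log(2H/\sigma)$.
\end{enumerate}
\end{lem}

The fourth lemma turns Gaussian observations into an exact accept-reject step. The precision of an observation is the inverse of its variance.

\begin{lem}\label{lem:coin}
From two Gaussian observations with unknown mean $b$, whose precisions are chosen at random and have total expectation $C$, one can generate a Bernoulli variable whose parameter is $e^b/4$ whenever $|b|\le1$.
\end{lem}

\begin{proof}
Extend $b\mapsto e^b/4$ from $[-1,1]$ to a smooth function $\phi:\R\to[1/20,3/4]$ that is constant outside a compact set. Let $Y_t\sim\mathcal N(b,t)$ and $u(t)=\E\phi(Y_t)$. The heat equation gives $u'(t)=\E\phi''(Y_t)/2$ and $u''(t)=\E\phi^{(4)}(Y_t)/4$. Taylor's formula gives
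\[
\phi(b)=u(0)=u(s)-su'(s)+\int_0^st\,u''(t)\,\dd t .
\]
Let $\tau$ have density $2t$ on $(0,1)$. Then
\[
\phi(Y_s)-\frac s2\,\phi''(Y_s)+\frac{s^2}8\,\phi^{(4)}(Y_{s\tau})
\]
has expectation $\phi(b)$. For a small universal $s$, it always lies in $[0,1]$, and we use it as a success probability. The expected total precision is $(1+\E\tau^{-1})/s=3/s$.
\end{proof}

The last two lemmas are needed only under (H3-exp), to place the reference distributions. They analyse a centre-of-gravity method with soft cuts. Querying the centroid of a log-concave density that is updated multiplicatively is an idea of \citet{PPS}, who use linear factors. We use logistic ones.

\begin{lem}\label{lem:soft}
Let $Y$ be a centred real variable with a log-concave distribution, and let $\gamma=1/13$. Then $\E[(1-\gamma+\gamma e^Y)^{-1}]\le1$.
\end{lem}

\begin{proof}
We may assume that $u=\E Y_+=\E Y_->0$. The claim is that $\E\phi(Y)\ge0$, where $\phi(y)=(e^y-1)/\{1+\gamma(e^y-1)\}$. For $y>0$, we have $e^y-1\ge y$ and $1/(1-e^{-y})\ge1/y+1/2$. Hence
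\[
\phi(y)\ge\frac y{1+\gamma y},\qquad \phi(-y)\ge-\frac y{1+(1/2-\gamma)y}.
\]
The survival function $\bar F$ of $Y$ is log-concave, and $\bar F(0)\ge1/e$ \citep[Lemma 5.4]{LV}. Integrating $\bar F(0)\bar F(x+y)\le\bar F(x)\bar F(y)$ over $x,y>0$ gives $\E Y_+^2\le2eu^2$. We apply the Cauchy--Schwarz inequality to the positive part, and Jensen's inequality to the negative part:
\[
\E\phi(Y)\ge\frac{u^2}{u+\gamma\E Y_+^2}-\frac u{1+(1/2-\gamma)u}\ge\frac u{1+2e\gamma u}-\frac u{1+(1/2-\gamma)u}.
\]
This is non-negative because $2e\gamma\le1/2-\gamma$.
\end{proof}

\begin{lem}\label{lem:search}
Let $F$ be convex and continuous on $\Theta=[0,1]^d$, with $\osc F\le R$ and $R\ge2$. Suppose that a query at $\psi\in\Theta$ returns a fresh random vector $g$ such that
\[
\E\exp\{(\theta-\psi)^Tg\}=\exp\{F(\theta)-F(\psi)\}\quad\text{for all }\theta\in\Theta .
\]
Then $C\{d\log R+\log(1/\delta)\}$ queries suffice to find, with probability at least $1-\delta$, a point where $F\le\min F+16$.
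\end{lem}

\begin{proof}
Let $\Delta=F-\min F$, and let $k$ be a large multiple of $d\log R+\log(1/\delta)$.

\emph{First pass.} Set $W_0=1$ on $\Theta$. For $j=1,\dots,k$, let $\psi_j$ be the mean of the density proportional to $W_{j-1}$. Obtain $g_j$ by a query at $\psi_j$, and set
\[
W_j(\theta)=W_{j-1}(\theta)\big/\big[1-\gamma+\gamma\exp\{(\theta-\psi_j)^Tg_j\}\big].
\]
Each $W_j$ is log-concave, and linear images of log-concave distributions are log-concave. By Lemma~\ref{lem:soft}, $\int W_j\le\int W_{j-1}$, so $\int W_k\le1$.

Put $\Delta_j=\Delta(\psi_j)$, $s_j=1-e^{-\Delta_j}$, $a=1/2000$ and $A=\{\Delta\le a\}$. By convexity, $\vol A\ge(a/R)^d$. For $\theta\in A$, the conditional expectation of $W_{j-1}(\theta)/W_j(\theta)$ given the past is
\[
1-\gamma+\gamma e^{\Delta(\theta)-\Delta_j}\le\exp\{\gamma(2a-s_j)\}.
\]
Hence $\exp\{\gamma\sum_j(s_j-2a)\}/W_k(\theta)$ has expectation at most one. By Jensen's inequality, the average of $1/W_k$ over $A$ is at least $\vol A$. Therefore $\E\exp\{\gamma\sum_j(s_j-2a)\}\le1/\vol A$. By Markov's inequality, $\sum_js_j\le k/400$ with probability at least $1-\delta/2$. On that event, the set $\mathcal J=\{j:s_j\le0.01\}$ has at least $3k/4$ elements. We condition on such a first pass.

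\emph{Second pass.} Obtain $g_j'$ by a new query at each $\psi_j$, and let $L_{ij}=\exp\{(\psi_i-\psi_j)^Tg_j'\}$. Keep $j$ if $L_{ij}\ge1/4$ for at least $k/2$ values of $i$. These decisions are independent. Return the average of the kept points $\psi_j$.

If $j$ is kept, then $\sum_{i\in\mathcal J}L_{ij}\ge k/16$. Since $\E L_{ij}\le e^{-\Delta_j}/0.99$ for $i\in\mathcal J$, this has probability at most $17e^{-\Delta_j}$. Thus $\E\exp(\Delta_j\mathbf 1_{j\text{ kept}})\le18$, and $\sum_{j\text{ kept}}\Delta_j\le4k$ except with probability $(18/e^4)^k\le e^{-k}$.

For $i,j\in\mathcal J$, the assumption at $\theta=(\psi_i+\psi_j)/2$ gives $\E L_{ij}^{1/2}\ge0.99$. So $\E(L_{ij}^{1/2}-1)^2\le0.031$, and $\P(L_{ij}<1/4)\le0.13$. If $j\in\mathcal J$ is not kept, then $L_{ij}<1/4$ for at least a third of the $i\in\mathcal J$, which has probability at most $0.4$. By Hoeffding's inequality, at least $k/4$ indices are kept, except with probability $e^{-k/C}$. By convexity, the returned point then has $\Delta\le4k/(k/4)=16$.
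\end{proof}

\subsection{Proof of Theorem~\ref{thm:pivot}}

Extend the pairs $(I,U)$ to an infinite IID sequence, and fix $t\in\R$. Call a step an \emph{up-step} if $I=0$ and $U>t$, and a \emph{down-step} if $I=1$ and $U<t$. Since $\P(U>t\mid X)=h_1(X)/\{h_1(X)+e^th_0(X)\}$, these events have probabilities
\[
p_+(t)=\frac1{2\Z_0}\int\frac{h_0h_1}{h_1+e^th_0}\,\dd\mu,\qquad
p_-(t)=\frac{e^t}{2\Z_1}\int\frac{h_0h_1}{h_1+e^th_0}\,\dd\mu=e^{t-r}p_+(t).
\]

As long as the algorithm runs, $r_-<r_+$. It must therefore have stopped once an up-step and a down-step have both occurred. For $t=r$, both probabilities equal $\frac12\int f_0f_1/(f_0+f_1)\,\dd\mu\ge\alpha/4$. The cost is thus at most $2/\alpha+4/\alpha$.

Now let $t$ be arbitrary. Almost surely, no $U$ equals $t$. Before the first up-step or down-step, the algorithm has not stopped and $r_-<t<r_+$. If that step is an up-step, either the algorithm returns $r_+>t$, or $r_-$ becomes larger than $t$. The intervals $[r_-,r_+]$ are nested and contain $\widehat r$, so $\widehat r>t$ in both cases. Symmetrically, $\widehat r<t$ if that step is a down-step. Hence
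\[
\P(\widehat r>t)=\frac{p_+(t)}{p_+(t)+p_-(t)}=\frac1{1+e^{t-r}} .
\]

\subsection{Proof of Proposition~\ref{prop:grid}}

\emph{General graphs.} Fix $w$, and let $w_v=\sum_{e\ni v}w_e$. These numbers add up to $2|w|$, so more than half of the vertices have $w_v\le4|w|/|V|$. Taking an indicator function in \eqref{eq:dirichlet}, any two of these vertices satisfy $R_w(u,v)\ge|V|/(4|w|)$. This gives the bound on $\Thit$, and Lemma~\ref{lem:gauss}(c) gives the bound on $\Tc$. The lower bounds for $d\ge3$ follow, as do those for bounded $L$.

\emph{Lower bounds for $d=1$.} By the Cauchy--Schwarz inequality, $R_w(1,L)=\sum_e1/w_e\ge(L-1)^2/|w|$. Moreover, $(\E\osc\eta_w)^2\ge(2/\pi)R_w(1,L)$.

\emph{Lower bounds for $d=2$.} Let $L\ge100$ and $s=\sqrt L$. For each vertex $x$, put
\[
\varphi_x(y)=\Big(1-\frac{\log(1+\|y-x\|_\infty)}{\log s}\Big)_+ .
\]
Along an edge at sup-norm distance $j$ from $x$, this function varies by at most $1/\{(j+1)\log s\}$, and does not vary if $j\ge s$. For a given edge, there are at most $C(j+1)$ such vertices $x$. Therefore $\sum_x\En_w(\varphi_x)\le C|w|/\log L$, and at least half of the vertices satisfy $\En_w(\varphi_x)\le C|w|/(L^2\log L)$.

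Among these vertices, we can greedily select at least $L^2/\{2(2s+1)^2\}\ge L/18$ whose mutual sup-norm distances are at least $s$. By \eqref{eq:dirichlet}, their mutual resistances are at least $L^2\log L/(C|w|)$. This bounds $\Thit$ from below, and Lemma~\ref{lem:gauss}(c) adds a factor $\log L$ for $\Tc$.

\emph{Upper bounds.} Take $w_e=1$, so that $|w|\le dL^d$. For $d=1$, $\eta_w$ is a Gaussian random walk, so resistances are at most $L$ and $\E\osc\eta_w\le C\sqrt L$. Resistances in the grid are at most $C\log L$ for $d=2$, and are bounded for $d\ge3$ \citep[Chapter 2]{LP}. We conclude by Lemma~\ref{lem:gauss}(c).

\subsection{Proof of Theorem~\ref{thm:upper}}

The quantity $|w|(\E\osc\eta_w)^2$ is invariant under scaling of $w$. Let $C_1$ be a large universal constant. By Lemmas~\ref{lem:gauss}(a) and~\ref{lem:bss}, there are weights $w$, supported on at most $4|V|$ edges, with
\[
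\E\osc\eta_w\le\eps/C_1,\qquad |w|\le18\,C_1^2\,\Tc/\eps^2 .
\]
Let $k_0=\lceil\log|V|\rceil$. Set $k_e=\lceil w_e\rceil+k_0$ on the support of $w$, and $k_e=0$ elsewhere. By Proposition~\ref{prop:grid}, $|k|\le C\Tc/\eps^2$, and Theorem~\ref{thm:pivot} gives the cost.

A standard logistic variable has characteristic function $\pi t/\sinh(\pi t)=\prod_{j\ge1}(1+t^2/j^2)^{-1}$. It is therefore a centred Gaussian variable with random variance $\omega=\sum_j2E_j/j^2$, where the $E_j$ are IID standard exponential variables \citep[compare][]{AM}. Note that $\E e^{\omega/4}=\prod_j\{1-1/(2j^2)\}^{-1}<3$.

Represent in this way the errors of all the runs. Let $\bar\omega_e$ be the average of the $k_e$ variances attached to edge $e$, and let $\omega^\star=\max_e\bar\omega_e$. Since $k_0\le k_e$, Jensen's inequality gives $\E\exp(k_0\bar\omega_e/4)\le3^{k_0}$. Hence
\[
\E\omega^\star\le\frac4{k_0}\log\big(4|V|\,3^{k_0}\big)\le C .
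\]

Work in the space of functions that vanish at $v_0$. Let $b_e$ be the vector such that $b_e^Tg=g(v)-g(u)$ for $e=(u,v)$, and let $Q=\sum_ek_eb_eb_e^T$. The covariance matrix of $\eta_k$ is $Q^{-1}$, and $\widehat\Lambda=Q^{-1}\sum_ek_e\bar r_eb_e$. Given the variances, the error $\widehat\Lambda-\Lambda+\Lambda(v_0)$ is thus a centred Gaussian vector, with covariance matrix
\[
Q^{-1}\Big(\sum_ek_e\bar\omega_eb_eb_e^T\Big)Q^{-1}\preccurlyeq\omega^\star Q^{-1}.
\]
By Lemma~\ref{lem:gauss}(a), and since $k\ge w$,
\[
\E\osc(\widehat\Lambda-\Lambda)\le(\E\omega^\star)^{1/2}\,\E\osc\eta_w\le\eps .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $Bm>0$. For $a\in\R^V$ with $\|a\|_\infty\le12\eps$, let $\mu^a(\dd x)=e^{a(\kappa(x))}\mu(\dd x)$. Write $\P_\theta^a$ and $\Lambda^a$ for the corresponding distributions and log-normalising constants. Symbols without a superscript refer to $\mu$. We have
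\[
\Lambda^a(\theta)-\Lambda(\theta)=\log\E_\theta\,e^{a(\kappa(X))},\qquad
\frac{\partial\Lambda^a(u)}{\partial a(v)}=\P_u^a\{\kappa(X)=v\}.
\]
Since $\osc a\le1/3$, we have $\P^a_u\{\kappa(X)=u\}\ge3/(3+e^{1/3})\ge2/3$ for $u\in V$. Integrating along a segment, we get, on $V$,
\begin{equation}\label{eq:J}
\Lambda^a-\Lambda^{a'}=J(a-a'),
\end{equation}
where $J$ is a stochastic matrix whose diagonal entries are at least $2/3$. Evaluating this at a maximiser and a minimiser of $a-a'$ gives
\begin{equation}\label{eq:inverse}
\osc(a-a')\le3\osc(\Lambda^a-\Lambda^{a'})\quad\text{on }V.
\end{equation}

\subsubsection{Part (a)}

Consider the following \emph{Gaussian experiment}. The unknown is $a\in\R^V$, with $a(v_0)=0$. At each step, one chooses an edge $(u,v)$ and a number $p>0$, and observes a $\mathcal N(a(v)-a(u),1/p)$ variable at \emph{price} $p$. The unperturbed model is known, and can be simulated for free. We turn the algorithm into an estimator for this experiment.

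\emph{Step 1: exact emulation of the draws.} Suppose that $\|a\|_\infty\le12\eps$. To draw from $\P_\theta^a$, we propose $X\sim\P_\theta$ and accept it with probability $e^b/4$, where $b=a(\kappa(X))-a(\nu(\theta))$. This takes at most $4e$ trials on average.

Let $l=\rho(\kappa(X),\nu(\theta))$. A Gaussian observation of $b$ with precision $p$ is obtained by adding observations of precision $lp$ along a shortest path, at price $l^2p$. By Lemma~\ref{lem:coin} and (H2), a trial has expected price at most $CB$. By Wald's identity, so does a draw from $\P_\theta^a$, whatever $\theta$ and the past. The whole algorithm can therefore be run at expected price at most $CBm$. We abort it just before the price exceeds $M$, which we set to twenty times this bound. With probability at least $0.7$, we still obtain $\widehat\Lambda$ with $\osc(\widehat\Lambda-\Lambda^a)\le\eps$ on $V$.

Let $\widehat a$ minimise $\osc(\widehat\Lambda-\Lambda^{a'})$ on $V$ over $\|a'\|_\infty\le12\eps$, $a'(v_0)=0$, and set $\widehat a=0$ if nothing is returned. By \eqref{eq:inverse}, this defines a procedure of price at most $M$ such that
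\begin{equation}\label{eq:halve}
\|a\|_\infty\le12\eps\quad\Longrightarrow\quad\P(\|\widehat a-a\|_\infty\le6\eps)\ge0.7 .
\end{equation}
It makes finitely many observations, because the precisions in Lemma~\ref{lem:coin} are bounded away from zero.

\emph{Step 2: removing the bound on $a$.} Suppose that we know $a_0$ with $a_0(v_0)=0$ and $\|a-a_0\|_\infty\le12\cdot2^j\eps$. An observation of precision $p$ for the unknown $2^{-j}(a-a_0)$ is obtained from an observation of precision $4^{-j}p$ for $a$. By \eqref{eq:halve}, we can halve the error bound, with probability $0.7$, at price $4^{-j}M$.

Repeat this $C(j+1)$ times and take coordinate-wise medians. By Hoeffding's inequality, the failure probability becomes at most $2^{-j}/20$. Doing so successively for $j=j_0,j_0-1,\dots,0$, starting from $a_0=0$, yields an estimator such that
\[
\|a\|_\infty\le12\cdot2^{j_0}\eps\quad\Longrightarrow\quad\P(\|\widehat a-a\|_\infty\le6\eps)\ge0.9 .
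\]
Its price is at most $\sum_jC(j+1)4^{-j}M\le CM$, uniformly in $j_0$.

\emph{Step 3: a free field prior.} Let $a$ be distributed as $\eta_{w_0}$, for some weights with $|w_0|=M$. For $j_0$ large enough, the estimator of Step 2 succeeds with probability at least $0.8$ under this prior.

Let $w_e$ be the total precision that it spends on edge $e$. The vector $w$ is random, with $|w|\le CM$. The choice of each observation depends on $a$ only through the previous ones. So, by Bayes' formula, the posterior distribution of $a$ is that of a translate of $\eta_{w_0+w}$. By Lemma~\ref{lem:gauss}(a), there is a value of $w$ for which $\P(\|\eta_{w_0+w}\|_\infty\le6\eps)\ge1/2$. By Lemma~\ref{lem:gauss}(b), $\E\osc\eta_{w_0+w}\le C\eps$ for this value. Hence
\[
\Tc\le|w_0+w|\,(C\eps)^2\le CBm\,\eps^2 .
\]

\subsubsection{Part (b)}

Fix a shortest path between each pair of vertices. For a draw $X$ at $\theta$, let $b$ and $l$ be as in Step 1, and let $\Gamma$ be the path from $\nu(\theta)$ to $\kappa(X)$. Since $|b|\le1$,
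\[
\mathrm{KL}(\P_\theta\,\|\,\P_\theta^a)=\log\E_\theta e^b-\E_\theta b\le\E_\theta b^2\le\E_\theta\Big[l\sum_{\{u,v\}\in\Gamma}\{a(u)-a(v)\}^2\Big].
\]
Run the algorithm under $\mu$, and let $w_e$ be the expected sum of $l\,\mathbf 1\{e\in\Gamma\}$ over its draws, plus $Bm/|E|$. Then $|w|\le2Bm$. By the chain rule, the divergence between the laws of the whole run under $\mu$ and $\mu^a$ is at most $\En_w(a)$.

Choose $u,v$ with $R_w(u,v)\ge\Thit/(2Bm)$, and let $\varphi$ attain the minimum in \eqref{eq:dirichlet}. Take first $a=12\eps\varphi$. Under $\mu^a$, the log-likelihood is a constant minus $\Lambda^a-\Lambda$. By \eqref{eq:J}, $(\Lambda^a-\Lambda)(v)\le4\eps$. By Jensen's inequality, $(\Lambda^a-\Lambda)(\theta)\ge12\eps\,\E_\theta\varphi(\kappa(X))$ for all $\theta$. A successful output therefore belongs to the set $\{\theta:\E_\theta\varphi(\kappa(X))\le5/12\}$. For $a=12\eps(1-\varphi)$, it belongs in the same way to $\{\theta:\E_\theta\varphi(\kappa(X))\ge7/12\}$.

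These two sets are disjoint. So one of them contains the output with probability at most $1/2$ under $\mu$, and at least $3/4$ under the corresponding $\mu^a$. Pinsker's inequality gives
\[
\frac18\le\En_w(a)=\frac{144\,\eps^2}{R_w(u,v)}\le\frac{288\,Bm\,\eps^2}{\Thit}.
\]

\subsection{Proof of Theorem~\ref{thm:surface}}

\subsubsection{Upper bound under (H3)}

Let $\|\theta-\psi\|_\infty\le N^{-1/2}$ and $q=f_\theta/f_\psi$. Then $\E_\psi q^2\le1+dB$. By the Cauchy--Schwarz inequality,
\[
1=(\E_\psi q)^2\le\E_\psi[\min(1,q)]\ \E_\psi[q\max(1,q)].
\]
The overlap of $\P_\theta$ and $\P_\psi$ is thus at least $1/(2+dB)$.

Next, given $k$ draws from $\P_\psi$, the importance sampling estimate $\log P_k(h_\theta/h_\psi)$ of $\Lambda(\theta)-\Lambda(\psi)$ has error $\log P_k(f_\theta/f_\psi)$. Apply Lemma~\ref{lem:emp}(a) with $t=\sqrt N(\theta-\psi)$. For $k=\lceil C/\eps^2\rceil$,
\begin{equation}\label{eq:local}
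\P\Big\{\sup_{\|\theta-\psi\|_\infty\le N^{-1/2}}|\log P_k(f_\theta/f_\psi)|\le\eps/8\Big\}\ge0.9 .
\end{equation}

Let $G$ be the regular grid of $\Theta$ with mesh $1/\lceil\sqrt N\rceil$. By Theorem~\ref{thm:upper}, Proposition~\ref{prop:grid} and Markov's inequality, a cost $C\Phi_d(N)/\eps^2$ gives $\osc(\widehat\Lambda-\Lambda)\le\eps/4$ on $V$ with probability at least $0.9$.

At each vertex, compute $\lceil C\log|V|\rceil$ independent importance sampling estimates, and take their pointwise median. By \eqref{eq:local} and Hoeffding's inequality, with probability at least $0.9$, all these medians have error at most $\eps/8$ on their neighbourhoods. This costs $C|V|\log|V|/\eps^2\le C\Phi_d(N)/\eps^2$. For $\theta\in\Theta$ with nearest vertex $v$, return $\widehat\Lambda(v)$ plus the median estimate of $\Lambda(\theta)-\Lambda(v)$. With probability at least $0.8$, the error has oscillation at most $\eps/2$.

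\subsubsection{Upper bound under (H3-exp)}

Near a phase transition, neighbouring points of a regular grid need not overlap. We use instead a grid that is roughly regular in the coordinate $\theta+\nabla\Lambda(\theta)/N$. The same device is used by \citet{BI} to approximate convex bodies by polytopes.

\emph{Step 1: placing the references.} Let $G$ be the regular grid of $[-1,2]^d$ with mesh $1/\lceil\sqrt N\rceil$. For $z\in V$, define on $\Theta$
\[
F_z(\theta)=\Lambda(\theta)+\tfrac N2\|\theta-z\|^2 .
\]
This function is convex, and $\osc F_z\le CN$ because $\Lambda$ is $N$-Lipschitz. Let $X\sim\P_\psi$ and $\zeta\sim\mathcal N(0,I_d)$ be independent. The vector $g=S(X)+N(\psi-z)+\sqrt N\zeta$ satisfies the assumption of Lemma~\ref{lem:search} for $F_z$. With $C|V|\log N$ draws, and with probability at least $0.98$, we therefore obtain points $\theta_z\in\Theta$ such that
\begin{equation}\label{eq:prox}
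F_z(\theta_z)\le\min_\Theta F_z+16\quad\text{for all }z\in V.
\end{equation}
We condition on such points.

\emph{Step 2: overlap.} Let $z,z'$ be neighbours, and write $\theta_z=\bar\theta+u$ and $\theta_{z'}=\bar\theta-u$. Compare both points with $\bar\theta$ in \eqref{eq:prox}, and add the two inequalities:
\[
\Lambda(\theta_z)+\Lambda(\theta_{z'})-2\Lambda(\bar\theta)\le32+N\{u^T(z-z')-\|u\|^2\}\le32+\tfrac N4\|z-z'\|^2\le33 .
\]
The left-hand side equals $-2\log\int(f_{\theta_z}f_{\theta_{z'}})^{1/2}\,\dd\mu$. By the Cauchy--Schwarz inequality, the square of this integral is at most twice the overlap. The family $(\P_{\theta_z})_{z\in V}$ thus satisfies (H1) with $\alpha=e^{-33}/2$.

We apply Theorem~\ref{thm:upper} to this family, and abort if it uses more than fifty times its bound on the cost. The cost is then at most $C\Phi_d(N)/\eps^2$, even when \eqref{eq:prox} fails. With probability at least $0.88$, we obtain estimates $\widehat\Z_z$ such that
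\[
e^{-\eps/4}\le\Z(\theta_z)/\widehat\Z_z\le1\quad\text{for all }z\in V,
\]
up to a common factor. This factor only shifts the final output by a constant, so we take it equal to one. We condition on such estimates.

\emph{Step 3: domination.} Fix $x$, let $\theta_x$ maximise $f_\theta(x)$ over $\Theta$, and put $z_x=\theta_x+S(x)/N\in[-1,2]^d$. Let $z$ be the nearest vertex, so that $N\|z-z_x\|^2\le d/4$. Up to a term that does not depend on $\theta$,
\[
F_z(\theta)=-\log f_\theta(x)+\tfrac N2\|\theta-\theta_x\|^2-N(z-z_x)^T(\theta-\theta_x).
\]
The sum of the last two terms vanishes at $\theta_x$, and is everywhere at least $-d/8$. By \eqref{eq:prox}, $\log f_{\theta_z}(x)\ge\log f_{\theta_x}(x)-16-d/8$. Hence
\begin{equation}\label{eq:dom}
f_\theta\le e^{16+d/8}\sum_{z\in V}f_{\theta_z}\quad\text{for all }\theta\in\Theta .
\end{equation}

\emph{Step 4: interpolation.} We use importance sampling from a mixture, as in \citet{G94b}. Draw $k=\lceil C|V|\log|V|/\eps^2\rceil$ points from $P=|V|^{-1}\sum_z\P_{\theta_z}$, and return
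\[
\widehat\Lambda(\theta)=\log\{|V|\,P_k(h_\theta/D)\},\qquad D=\sum_zh_{\theta_z}/\widehat\Z_z .
\]
The error is $\log(|V|P_k\varphi_\theta)$, where $\varphi_\theta=f_\theta/D$. By Step 2, $1\le|V|P\varphi_\theta\le e^{\eps/4}$. By \eqref{eq:dom}, $\varphi_\theta\le H=e^{17+d/8}$, so that $P\varphi_\theta^2\le2H/|V|$. Lemma~\ref{lem:emp}(b) and Markov's inequality give $|V|\sup_\theta|P_k\varphi_\theta-P\varphi_\theta|\le\eps/8$ with probability at least $0.9$. The error then has oscillation at most $\eps$. The total probability of failure is at most $0.02+0.12+0.1<1/4$.

\subsubsection{Lower bound}

Let $K=\lfloor\sqrt{N/B}/4\rfloor$, which is positive for $N$ large, and let $G$ be the regular grid of $\Theta$ with mesh $1/K$. Let $\nu(\theta)$ be a vertex nearest to $\theta$, and set $\kappa=\nu\circ\widetilde\theta$. By Chebyshev's inequality, $\P_v\{\kappa(X)\ne v\}\le4K^2B/N\le1/4$. Moreover,
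\[
\rho(\kappa(X),\nu(\theta))\le K\sqrt d\,\|\widetilde\theta(X)-\theta\|+d,
\]
and the second moment of the right-hand side is at most $3d^2$. So (H2) holds, and we conclude by Theorem~\ref{thm:lower}(a) and Proposition~\ref{prop:grid}.

\subsection{Proof of Theorem~\ref{thm:mle}}

\emph{Upper bounds.} For $d\le2$, apply Theorem~\ref{thm:surface}(a) with $\eps/2$, and maximise the estimated log-likelihood within $\eps/2$.

For $d\ge3$, we run a knock-out tournament. Divide $\Theta$ into closed cells of side $2^{-j_0}$, where $\sqrt N\le2^{j_0}<2\sqrt N$. In each cell, choose a candidate by maximising over the cell the importance sampling estimate of $\ell_n$, based on $\lceil C/\eps^2\rceil$ draws at its centre. This costs $CN^{d/2}/\eps^2$. The function $\ell_n$ is continuous by (H3). Fix a cell that contains a maximiser. By \eqref{eq:local}, with probability at least $0.9$, the log-likelihood of its candidate is within $\eps/4$ of the maximum.

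For $j=1,\dots,j_0$, each dyadic cube of side $2^{j-j_0}$ receives $2^d$ candidates from its sub-cubes. Join the first candidate to each of the others by a segment, divided into $2^j$ equal steps. The two ends of a step have overlap at least $1/(2+dB)$. On each step, average $k_j=\lceil C_1\,2^{7j/4}/\eps^2\rceil$ fresh runs of the algorithm of Theorem~\ref{thm:pivot}. Summing along the segments gives unbiased estimates of the differences of $\ell_n$, with variance $\pi^22^j/(3k_j)$. The candidate with the best estimate goes to the next level.

At level $j$, consider the cube that contains the fixed cell. By Chebyshev's inequality, all its estimates are correct within $2^{-j/4}\eps/30$, except with probability $C\,2^{-j/4}/C_1$. For $C_1$ large, these probabilities add up to less than $0.1$. So, with probability at least $0.8$, the winner falls short of the maximum by at most
\[
\frac\eps4+\frac\eps{15}\sum_{j\ge1}2^{-j/4}<\eps .
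\]
Level $j$ costs at most $C\,2^{(j_0-j)d}\,2^jk_j\le CN^{d/2}\,2^{-j(d-11/4)}/\eps^2$, which is summable over $j$ because $d\ge3$.

\emph{Lower bounds.} Let $\beta(\theta)=(\cos\theta_i,\sin\theta_i)_{i\le d}\in\R^{2d}$, let $\mu$ be Lebesgue measure, and let $h_\theta$ be the density of $\mathcal N(\beta(\theta),I_{2d}/N)$.

We have $f_\theta/f_\psi=\exp(u^T\zeta-\|u\|^2/2)$, where $u=\sqrt N\{\beta(\theta)-\beta(\psi)\}$, and $\zeta=\sqrt N\{x-\beta(\psi)\}$ is standard Gaussian under $\P_\psi$. Since $\beta$ is $1$-Lipschitz, (H3) holds with $M_\psi=(\|\zeta\|+\sqrt d)\exp(\sqrt d\,\|\zeta\|)$. Near $\mu$, the normalising constants stay within fixed positive bounds and are $C\sqrt N$-Lipschitz in $\theta$. So (H3) holds near $\mu$ as well, with a constant that depends only on $d$.

Let $\widetilde\theta(x)$ minimise $\|x-\beta(\theta)\|$. Then $\|\beta(\widetilde\theta)-\beta(\theta)\|\le2\|x-\beta(\theta)\|$, and $\beta$ has a Lipschitz inverse on $\beta(\Theta)$. Hence (H4) holds, and (H2) holds on the grid used in the previous proof.

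Finally, take $n=1$ and $y_1=0$. Since $\|\beta(\theta)\|$ is constant, so is $\ell_n$ under $\mu$. Theorem~\ref{thm:lower}(b) and Proposition~\ref{prop:grid} give the three lower bounds.

\end{document}
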